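# Plateaus and the Complexity of Smooth PAC-MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler and a probability oracle suffice to certify an approximate *maximum a posteriori* (MAP) assignment in about $2^h$ calls, where $h$ is the min-entropy of the posterior. We determine how far smoothness lowers this cost. For any finite family of congruent peak shapes, the minimax number of calls is essentially the number of places where a mode can hide on a plateau of unit mass. On $\{0,1\}^n$, under a modal Lipschitz condition, this is the volume of an explicit Hamming ball, up to polynomial factors. The rate can be exponentially smaller than one previously stated to be optimal, and can be polynomial even when $h=\Theta(n)$. On $\mathbb R^n$, we assume only a quadratic lower bound on the log-density that is tight at the mode. We certify a $(1-\varepsilon)$-approximate global mode in time $n^3\exp(\mathcal O(g^2/\varepsilon))$, where $g$ is the amount by which the min-entropy exceeds the least value that this assumption allows. We also determine the optimal exponent in every dimension, up to a constant factor.

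## 1 Introduction

How much easier is it to find the most probable state of a model when we know that it is not an isolated spike? MAP inference is intractable in general [Shimony, 1994; Park and Darwiche, 2004], but many models make it cheap to draw samples and evaluate their probabilities. Shorvon, Mallmann-Trenn and Watson [2026] use these two operations to obtain *probably approximately correct* (PAC) solutions. Their basic solver stops after about $2^h$ samples, where $2^{-h}$ is the probability of the mode. It is therefore tractable only if $h=\mathcal O(\log n)$, whereas the min-entropy of $n$ noisy variables typically grows linearly.

To go further, they assume that probability decays at a bounded rate as one moves away from the mode. For fixed smoothness and tolerance, their adaptive solver saves only a polynomial factor, and they state that its rate is minimax optimal. For continuous queries they propose partitioning the space into small cells, whose number is exponential in $n$. This suggests that smoothness is of little use in high dimensions.

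We show that the saving can be exponential, and we determine its size. A smooth peak has slopes, and slopes consume probability mass. Only so many candidate peaks fit under one distribution, and samples reveal which ones do, even if no sample lands near a summit. The hardest instance packs its candidates so that their slopes overlap as much as possible, forming a plateau. The complexity of PAC-MAP is thus an isoperimetric quantity.

We make three contributions. (1) We characterize the oracle complexity of PAC-MAP under general shape assumptions by a *plateau number*. (2) For binary queries, we compute the minimax rate under the modal Lipschitz condition up to polynomial factors, and obtain a necessary and sufficient condition for tractability. At small tolerance, even exact marginals cannot improve this rate. (3) For continuous queries, we show that global MAP inference is fixed-parameter tractable in the excess min-entropy and the tolerance, with cubic dependence on dimension and an optimal exponent. No convexity, mixture structure or bounded domain is assumed.

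Sect. 2 gives definitions and reviews earlier work. Sect. 3 presents the algorithms and their guarantees, and Sect. 4 works through examples. Sect. 5 discusses limitations and Sect. 6 concludes.

## 2 Background

Fix the evidence and marginalize any nuisance variables. Let $P$ be the resulting distribution on the query space $\mathcal Q$, with mass function or density $p$. Write $q^*$ for a mode, $p^*=p(q^*)$, and

$$G_\varepsilon:=\{q:p(q)\ge(1-\varepsilon)p^*\}.$$

The min-entropy of a pmf is $-\log_2p^*$. A *call* either draws an independent sample from $P$ or evaluates $p$ at a chosen point. This is the dual access model of Canonne and Rubinfeld [2014].

A solver *succeeds within $m$ calls* on a class $\mathcal P$ if, for every $p\in\mathcal P$, with probability at least $1-\delta$ it halts within $m$ calls and returns a point of $G_\varepsilon$. Throughout, $0<\varepsilon<1$ and $0<\delta\le1/3$. Our solvers know the smoothness assumption but not the min-entropy. Our lower bounds hold for adaptive randomized solvers that know all parameters of the class. Running times count arithmetic operations and elementary random draws.

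**Smooth PAC-MAP.** A pmf on $\{0,1\}^n$ is *modally Lipschitz* with parameters $L>0$ and $r\le n$ if

$$p(q)\ge p^*2^{-L\|q-q^*\|_1}\quad\text{whenever }\|q-q^*\|_1\le r.$$

Following Shorvon et al. [2026], put

$$v_s:=\sum_{j\le s}\binom nj,\qquad w_s:=\sum_{j\le s}\binom nj2^{-Lj},\qquad k:=\min\Big\{r,\Big\lfloor \tfrac1L\log_2\tfrac1{1-\varepsilon}\Big\rfloor\Big\}.$$

Their rate is $2^hw_k^{-1}\log\delta^{-1}$, which bounds the time to sample a point within distance $k$ of the mode.

**List decoding.** If $p$ dominates a peak centered at $q^*$, then some fraction of its samples come from that peak and the rest are outliers. This is the setting of list-decodable estimation [Charikar et al., 2017]. Bounding the number of candidates by the mass they require goes back to Diakonikolas et al. [2018].

The closest work is by Chen et al. [2025], who combine this idea with Voronoi cells and Gaussian isoperimetry. In the notation of Sect. 3.3, they show that the optimal list size for Gaussian means in high dimensions is $\exp(\Theta(g^2/\varepsilon))$. Their algorithm uses only samples, and takes time $n^{\mathcal O(g^2/\varepsilon)}$ plus a doubly exponential term. Statistical query lower bounds indicate that, with samples alone, the exponent of $n$ must grow with $g$ [Diakonikolas et al., 2018]. We show that a density oracle makes it constant. Diakonikolas et al. [2024] found a similar advantage of queries over samples in agnostic learning.

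**Bandits and global optimization.** Hierarchical bandit methods [Bubeck et al., 2011] have exponential worst-case dependence on dimension, as hidden-bump constructions show they must [Nemirovski and Yudin, 1983; Ma et al., 2019]. Our lower bounds adapt these constructions to a mass constraint. Our notion of spread is a fractional covering number, of the kind used by Hanneke and Wang [2025] to characterize bandit learnability. For explicitly given kernel density estimates, Lee et al. [2021] and Luo et al. [2023] find approximate modes in quasi-polynomial time by random projection and mean shift.

## 3 Optimal PAC-MAP

We first reduce certification to search at a known height. (All proofs are in Appx. A.)

**Lemma 1** (Discovery implies certification). *Let $\tau_0\ge\tau_1\ge\cdots$ be thresholds. Suppose that routine $A_j$ evaluates a point of $G_\varepsilon$ with probability at least $1-\delta$ whenever $p^*\ge\tau_j$. Run the routines in order, and stop after $A_j$ if the best value seen satisfies $\hat p\ge(1-\varepsilon)\tau_j$. With probability at least $1-\delta$, this returns a point of $G_\varepsilon$ no later than the first stage with $\tau_j\le p^*$. The same holds for $\varepsilon=0$.*

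Each algorithm below supplies one stage of this scheme.

### 3.1 Arbitrary shapes

Let $\mathcal Q$ be finite. A *shape* is a function $\kappa:\mathcal Q\to[0,1]$ with maximum $1$, and its *summit* is $U_\kappa:=\{q:\kappa(q)\ge1-\varepsilon\}$. A finite family $\mathcal K$ of shapes expresses the assumption

$$p\ge p^*\kappa\quad\text{for some }\kappa\in\mathcal K.\tag{1}$$

The summit of that shape then lies in $G_\varepsilon$. The *footprint* of a subfamily $S$ is its Shtarkov sum [Shtarkov, 1987],

$$W(S):=\sum_q\max_{\kappa\in S}\kappa(q).$$

Raising all the peaks in $S$ to height $2^{-h}$ takes mass $2^{-h}W(S)$. The *spread* of a distribution $\nu$ on $\mathcal K$ measures how hard it is to hit a random summit with one guess:

$$\operatorname{spr}(\nu):=\Big(\max_q\ \nu\{\kappa:q\in U_\kappa\}\Big)^{-1}.$$

The *plateau number* is

$$N(h):=\max\{\operatorname{spr}(\nu):W(\operatorname{supp}\nu)\le2^h\},$$

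with $N(h):=1$ if no $\nu$ qualifies.

Alg. 1 keeps a weight on each shape. If one point lies on many summits, it evaluates that point. Otherwise the remaining shapes jointly claim more mass than exists, and every possible sample counts against them on average. The update is a form of multiplicative weights [Arora et al., 2012].

> **Algorithm 1: Query or bet.** Input: threshold $\tau$, slack $\eta\in(0,1]$.
>
> 1. Set $N=N(\log_2\frac{1+\eta}\tau)$ and $t=\lceil6N\ln(4|\mathcal Q|/\eta)\rceil$. Give weight $1$ to each shape with $\tau\sum_q\kappa(q)\le1$, and weight $0$ to the rest.
> 2. Repeat $\lceil80t\eta^{-2}\ln(|\mathcal K|/\delta)\rceil$ times, or until all weights vanish. Let $\nu$ be the normalized weights.
>    - *Query.* If some $q$ has $\nu\{\kappa:q\in U_\kappa\}\ge1/(2N)$, evaluate $p(q)$ and set the weights of those shapes to zero.
>    - *Bet.* Otherwise, let $u_\kappa(q)$ be the probability that $\kappa$ has the largest value at $q$ when compared with $t-1$ independent draws from $\nu$, with ties broken uniformly. Let $a_\kappa=\tau\sum_q\kappa(q)u_\kappa(q)$. Draw $q\sim P$ and divide each weight by $1+\frac\eta{20}(a_\kappa-u_\kappa(q))$.

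**Theorem 1** (Plateau characterization). *Let $\mathcal P$ be the class of pmfs that satisfy (1) and have min-entropy at most $h$, and suppose it is nonempty.*

*(a) For every $\gamma\in(0,1]$, some solver succeeds within*

$$N(h+\gamma)\cdot\operatorname{poly}\big(\gamma^{-1},\log|\mathcal Q|\big)\cdot\log(|\mathcal K|/\delta)$$

*calls.*

*(b) Suppose that all shapes have the same multiset of values, as translates of a single shape do. Then every solver needs at least $(1-\delta)(1-\varepsilon)N(h)-1$ calls.*

If the shapes are the indicators of single points, then (1) is vacuous and $N(h)=\lfloor2^h\rfloor$ for $h\le\log_2|\mathcal Q|$. This recovers the $2^h$ rate of pure sampling. Broader shapes can make $N(h)$ far smaller.

### 3.2 Binary data

Let $\mathcal Q=\{0,1\}^n$, $\lambda:=2^{-L}$ and $\omega(j):=\lambda^j\mathbf 1\{j\le r\}$. The modal Lipschitz condition is (1) for the shapes $q\mapsto\omega(\|q-x\|_1)$, $x\in\mathcal Q$. The shapes centered in a Hamming ball of radius $s$ have footprint

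$$W_s:=\sum_{j=0}^n\binom nj\,\omega\big((j-s)_+\big).$$

This increases from $W_0=w_r$ to $W_n=2^n$. For $\log_2w_r\le h\le n$, define the *plateau radius*

$$R:=\max\{s\le n:W_s\le2^h\}.$$

Alg. 1 would maintain $2^n$ weights. Alg. 2 instead grows a short list of prefixes, in the manner of Goldreich and Levin [1989], and prunes it by successive elimination [Even-Dar et al., 2006]. A prefix is deleted when it attracts fewer samples than a peak at its location would produce.

> **Algorithm 2: Prefix elimination.** Input: radius $s$ with $s+1\le n/2$.
>
> 1. Set $\tau=1/W_s$, $\eta=(1-\lambda)/(2n)$ and $b=3\eta^{-1}\ln(4n)$. Let $S$ contain only the empty string.
> 2. For $t=1,\dots,n$, replace each string in $S$ by its two one-bit extensions and set all scores to zero. Say that $x\in S$ *owns* $q$ if $x$ is the current member of $S$ nearest to the first $t$ bits of $q$, with lexicographic tie-breaking. Let $\bar x$ be $x$ padded with zeros to length $n$. While $|S|\ge v_{s+1}$, perform a round:
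>    - For each $x\in S$, with probability $\tau w_r$, simulate $z$ from the pmf $\omega(\|z-\bar x\|_1)/w_r$. Add $1$ to the score of $x$ if it owns $z$.
>    - Draw $q\sim P$ and subtract $1+\eta$ from the score of its owner.
>    - Delete all strings with score at least $b$.
> 3. Evaluate $p$ on $S$.

**Theorem 2** (Binary PAC-MAP). *Let $\mathcal P$ be the class of modally Lipschitz pmfs with parameters $L,r$ and min-entropy at most $h$.*

*(a) Some solver returns an exact mode, with probability at least $1-\delta$, within $v_R\operatorname{poly}(n,1/L)\log\delta^{-1}$ calls and $v_R^3\operatorname{poly}(n,1/L)\log\delta^{-1}$ time.*

*(b) Every solver needs at least $(1-\delta)(1-\varepsilon)v_R/v_k-1$ calls.*

*(c) Suppose instead that the solver may request the exact value of any linear functional $\sum_qa(q)p(q)$. If $R\ge2$ and $\varepsilon\le(1-\lambda)/6$, it needs at least $v_{R-1}/(400(n+5))-1$ requests.*

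For fixed $L$ and $\varepsilon$, the radius $k$ is bounded, so the minimax rate is $v_R$ up to polynomial factors. Part (c) covers marginals and soft evidence. It also covers conditional samples, each of which can be simulated with $\mathcal O(n)$ requests. Under its hypotheses, these richer operations gain only a polynomial factor over plain sampling and evaluation.

Write $H$ for the binary entropy function.

**Corollary 2.1.** *Fix $L,\varepsilon,\delta$. The problem is solvable in polynomial time if and only if $R=\mathcal O(1)$.*

*For $r=n$, let $a_0=\log_2(1+\lambda)$ and $\theta=\lambda/(1+\lambda)$. The condition becomes $h=a_0n+\mathcal O(1)$. When $h=an$, the minimax number of calls is $2^{E(a)n+o(n)}$, where*

$$E(a)=\begin{cases}H\big((a-a_0)/L\big),&a_0\le a\le H(\theta),\\ a,&H(\theta)\le a\le1.\end{cases}$$

*Moreover, $E(a)<a$ for every $a<H(\theta)$.*

Smoothness therefore gives an exponential speedup below the entropy rate $H(\theta)$, and leaves the exponent unchanged above it.

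### 3.3 Continuous data

Call a density on $\mathbb R^n$ *modally smooth* if

$$p(q)\ge p^*\exp\big(-\tfrac L2\|q-q^*\|^2\big)\quad\text{for all }q.\tag{2}$$

This holds whenever $\nabla\ln p$ is $L$-Lipschitz, but it does not even require continuity away from the mode. Integrating (2) gives $p^*\le(L/2\pi)^{n/2}$. We define the *excess min-entropy*, in nats, as

$$\ln\frac{(L/2\pi)^{n/2}}{p^*}\ \ge\ 0.$$

By rescaling we may take $L=1$. Let $\varphi$ be the standard Gaussian density. If the excess is at most $g$, then

$$p(q)\ge e^{-g}\varphi(q-q^*)\quad\text{for all }q.\tag{3}$$

Alg. 3 learns where the mode is from places where the density is *low*. Given a guess $x$, consider the set $K$ of displacements $u$ for which $p(x+u)$ is not much larger than $\varphi(u)$. This set has large Gaussian measure, and by (3) it misses a halfspace in the direction of the mode. A Gaussian cloud placed deep inside that halfspace and conditioned on $K$ must move back across the boundary. We show that this uses up nearly all the displacement that the conditioning can cause. The mean of the cloud therefore moves almost exactly along the normal, however irregular $K$ may be.

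> **Algorithm 3: Soft projection.** Input: bound $g\ge1$, tolerance $\varepsilon$. All vectors $Y,Z,Z_i$ are independent standard Gaussians.
>
> 1. Let $y$ be the midpoint of two samples from $P$, and set $\rho=\min\{12g,\sqrt{2n}\}$. If $\rho=\sqrt{2n}$, set $x=y$. Otherwise, with $M=(n+1)^2$, set
> $$x=y+\frac1{M\sqrt2}\sum_{i=1}^MZ_i\ln\frac{p(y+Z_i/\sqrt2)}{p(y-Z_i/\sqrt2)}.$$
> 2. While $\rho>\bar\rho:=\max\{\sqrt\varepsilon,\ g/\sqrt n\}$, attempt the following move with probability $1/2$, and then halve $\rho$ in either case.
>    - Set $\beta=8g/\rho+\rho/2$, $T=20\beta$, $\mu=e^{-(T+3)^2/2}$ and $J=\lceil4n/\mu\rceil$. Let $K=\{u:p(x+u)\le8\varphi(u)\}$.
>    - Draw $Y$. Then draw vectors $Z$ until $J$ of them satisfy $(Y+Z)/\sqrt2\in K$, abandoning the move after $\lceil4J/\mu\rceil$ draws.
>    - Let $\bar Z$ be the mean of the accepted vectors, and set $x\leftarrow x-\frac34\rho\,\bar Z/\|\bar Z\|$.
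> 3. If $\bar\rho>\sqrt\varepsilon$, add to $x$ a uniform vector from the ball of radius $2\bar\rho$. Evaluate $p(x)$.

**Theorem 3** (Continuous PAC-MAP). *Let $\mathcal P$ be the class of modally smooth densities with excess min-entropy at most $g$, where $g\ge1$. Put*

$$\Lambda:=g+n\ln\Big(1+\frac{g^2}{n\varepsilon}\Big)\ \le\ \frac{2g^2}\varepsilon.$$

*The following hold with absolute implied constants.*

*(a) Some solver succeeds within $n^2e^{\mathcal O(\Lambda)}\log\delta^{-1}$ calls and $n^3e^{\mathcal O(\Lambda)}\log\delta^{-1}$ time.*

*(b) If $\ln p(q)+\frac L2\|q\|^2$ is convex and differentiable, and the oracle also returns $\nabla\ln p$, then $e^{\mathcal O(\Lambda)}\log\delta^{-1}$ calls suffice.*

*(c) If $g\ge32$ and $\varepsilon\le1/2$, every solver needs $e^{\Omega(\Lambda)}$ calls. This holds even if $\nabla\ln p$ is $L$-Lipschitz and is returned by the oracle.*

For bounded $g$ and fixed $\varepsilon$, part (a) certifies a global approximate mode in cubic time. The number of calls in part (b) does not grow with the dimension at all.

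## 4 Illustrations

The numbers in this section are computed from our bounds. We ran no experiments.

**Binary exponents.** Let $L=1$ and $r=n$, so that each bit flipped from the mode costs at most a factor of two. The table shows the logarithm of the number of calls, divided by $n$, as $n\to\infty$.

| Min-entropy per variable | $\log_2\frac32$ | 0.600 | 0.700 | 0.800 | 0.950 |
|---|---|---|---|---|---|
| Rate $2^h/w_k$ | 0.585 | 0.600 | 0.700 | 0.800 | 0.950 |
| Minimax rate $v_R$ | 0 | 0.113 | 0.515 | 0.751 | 0.950 |

**The earlier optimality claim.** Thm. 2(b) of Shorvon et al. [2026] states that $2^hw_k^{-1}\log\delta^{-1}$ is minimax optimal when $v_rw_r=\mathcal O(2^h)$ and $v_r\log\delta^{-1}=o(2^{n-h}w_k)$. Take $L=1$, $\varepsilon<1/2$, $h=n/2$, $r=\lfloor n/100\rfloor$ and fixed $\delta$. Both conditions hold, since $v_r\le2^{0.081n}$, and the stated rate is $2^{n/2}$.

For $s=\lceil0.104n\rceil$ and large $n$, however,

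$$W_s\ge\binom n{s+r}2^{-r}=2^{(H(0.114)-0.01+o(1))n}>2^{n/2}.$$

Hence $R<s$. Since $H(0.104)<0.482$, our solver needs only $\mathcal O(2^{0.49n})$ calls, so the claim does not hold as stated. Its proof makes a further assumption, namely that a flat background has height at least $p^*2^{-L(k+1)}$. For fixed $L$ and $\varepsilon$ this forces $h=n-\mathcal O(1)$, where the two rates agree up to polynomial factors.

**Circuits with Gaussian leaves.** Consider a smooth, decomposable probabilistic circuit whose query variables have Gaussian leaves of variance at least $1/L$. For any evidence and nuisance variables, the posterior is a mixture of Gaussians with covariances at least $I/L$. Then $p(q)e^{L\|q\|^2/2}$ is a sum of log-convex functions, so it is log-convex and Thm. 3(b) applies without determinism. By comparison, even for a single Gaussian and fixed $\varepsilon$, a sample lands in $G_\varepsilon$ with probability only $n^{-\Omega(n)}$.

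## 5 Discussion

These results have several limitations. First, the largest savings require a smoothness bound that is nearly tight. A Gaussian with covariance $2I/L$ already has excess min-entropy $\frac n2\ln2$. Our lower bounds show that this sensitivity is unavoidable in the worst case. They concern oracle access, however, and do not constrain a solver that inspects the model's structure.

Second, the algorithms are designed for analysis. Alg. 1 is economical in calls but not in computation, and the constants in Alg. 3 are far too large for direct use.

Third, the bounds leave some slack. Thm. 1 compares $N(h)$ with $N(h+\gamma)$, Thm. 2 leaves polynomial factors, and Thm. 3 leaves a constant in the exponent. We do not prove that the factor $\log\delta^{-1}$ is necessary.

The search routines remain informative when the assumption fails. Their analyses use only that a peak of the given shape and height fits under $p$. For an arbitrary distribution, they reach any such peak with high probability, although a narrower and higher spike may go unnoticed.

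## 6 Conclusion

Under a shape assumption, the cost of certifying a MAP solution is set by the number of places where a mode can hide on a plateau. We proved this for general families of congruent shapes and computed the resulting rates for binary and continuous queries. In both settings, polynomial-time inference is possible on distributions for which pure sampling takes exponential time. It remains open whether the continuous algorithm can adapt to an unknown curvature matrix, and whether the binary algorithm can run in time nearly linear in its number of calls.

## A: Proofs

### Lemma 1 (Discovery implies certification)

Let $j^*$ be the first index with $\tau_{j^*}\le p^*$. If the scheme stops at some $j<j^*$, then $\hat p\ge(1-\varepsilon)\tau_j>(1-\varepsilon)p^*$, so its answer is correct. If it reaches stage $j^*$, then with probability at least $1-\delta$ it obtains $\hat p\ge(1-\varepsilon)p^*\ge(1-\varepsilon)\tau_{j^*}$. It then stops with a correct answer. $\square$

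### Theorem 1 (Plateau characterization)

**Progress in each round.** We claim that every round of Alg. 1 multiplies the total weight by at most $1-\eta^2/(80t)$. A query round multiplies it by at most $1-1/(2N)$, which suffices because $t\ge N$.

Consider a betting round, and draw $\kappa_1,\dots,\kappa_t$ independently from $\nu$. A fixed point lies in each summit with probability less than $1/(2N)$. By the Chernoff bound, it lies in at least $t/N$ of them with probability at most $e^{-t/(6N)}\le\eta/(4|\mathcal Q|)$. So with probability at least $1-\eta/4$, the empirical distribution of the draws has spread greater than $N$. By the definition of $N$, its support then has footprint greater than $(1+\eta)/\tau$. Hence

$$\tau\,\mathbb E\,W(\{\kappa_1,\dots,\kappa_t\})\ge(1+\eta)(1-\eta/4)\ge1+\eta/2.$$

By exchangeability, for every $q$,

$$\mathbb E_{\kappa\sim\nu}\,u_\kappa(q)=\frac1t,\qquad \mathbb E_{\kappa\sim\nu}[\kappa(q)u_\kappa(q)]=\frac1t\,\mathbb E\max_i\kappa_i(q).$$

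Thus $\bar a:=\mathbb E_\nu a_\kappa\ge(1+\eta/2)/t$.

Put $\xi=\eta/20$. Shapes of positive weight have $a_\kappa,u_\kappa(q)\in[0,1]$, so $(a_\kappa-u_\kappa(q))^2\le a_\kappa+u_\kappa(q)$. Also $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$. Whichever sample is drawn, the total weight is therefore multiplied by at most

$$1-\xi\Big(\bar a-\frac1t\Big)+2\xi^2\Big(\bar a+\frac1t\Big)\le1-\frac{\xi\eta}{2t}+\frac{5\xi^2}t=1-\frac{\eta^2}{80t}.$$

Here we used that the left side decreases in $\bar a$. This proves the claim, so the final total weight is at most $\delta$.

**Soundness.** Suppose $p^*\ge\tau$, and let $\kappa$ satisfy (1). Then $p\ge\tau\kappa$, so $\kappa$ starts with weight $1$. In every betting round,

$$\mathbb E_{q\sim P}\,u_\kappa(q)\ge\tau\sum_q\kappa(q)u_\kappa(q)=a_\kappa.$$

The product of the divisors applied to its weight is therefore a nonnegative supermartingale starting at $1$. If no point of $U_\kappa$ is evaluated, the weight is never set to zero, and this product ends at $1/\delta$ or more. By Markov's inequality, that has probability at most $\delta$. Finally, $U_\kappa\subseteq G_\varepsilon$.

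**Certification complexity.** Apply Lemma 1 with $\eta=\gamma/3$ and $\tau_j=(1+\eta)^{-j}$. There are $\mathcal O(1+\gamma^{-1}\log|\mathcal Q|)$ stages up to $j^*$. In each of them,

$$(1+\eta)/\tau_j\le(1+\eta)^2/p^*\le2^{h+\gamma},$$

so $N\le N(h+\gamma)$. Each round makes one call, which proves (a).

**Lower bound.** Let $\nu$ attain $N=N(h)$, and let $F$ be the pointwise maximum of the shapes in its support. Choose $c\in(0,1-\varepsilon)$ larger than every shape value that is less than $1-\varepsilon$. For $\kappa$ in the support, define

$$B:=\min\{F,c\},\qquad f_\kappa:=B+(\kappa-c)_+.$$

On $U_\kappa$ we have $f_\kappa=\kappa$. Elsewhere $\kappa\le f_\kappa=B\le c$. Thus $\kappa\le f_\kappa\le F$ and $\max f_\kappa=1$. The sum $Z=\sum_qf_\kappa(q)$ is at most $2^h$, and by hypothesis it does not depend on $\kappa$. So $p_\kappa=f_\kappa/Z$ belongs to $\mathcal P$ and has $G_\varepsilon=U_\kappa$.

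The mass $\zeta=\sum_q(\kappa(q)-c)_+/Z$ of the added bump is also independent of $\kappa$. Averaging over $\nu$, and using $Z\ge c\,|\{F>c\}|$, gives

$$\zeta\le\frac{(1-c)\,|\{F>c\}|}{NZ}\le\frac{1-c}{cN}.$$

Draw $\kappa\sim\nu$. Compare the first $m$ calls of a solver on $p_\kappa$ with a reference run, in which samples are drawn in proportion to $B$ and evaluations return $B/Z$. The runs can be coupled to agree until a sample comes from the bump or an evaluation falls in $U_\kappa$. The reference run is independent of $\kappa$. Hence each of its evaluations, and its output, lies in $U_\kappa$ with probability at most $1/N$. The probability of a correct answer within $m$ calls is therefore at most

$$m\zeta+\frac{m+1}N\le\frac{m+1}{cN}.\tag{4}$$

This must be at least $1-\delta$. Letting $c\uparrow1-\varepsilon$ proves (b). $\square$

### Theorem 2 (Binary PAC-MAP)

We use the vertex isoperimetric theorem of Harper [1966]: if $A\subseteq\{0,1\}^n$ and $|A|\ge v_s$, then at least $v_{s+j}$ points lie within distance $j$ of $A$. Since $\omega$ is nonincreasing and eventually zero, any such $A$ satisfies

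$$\begin{aligned}\sum_z\omega(\operatorname{dist}(z,A))&=\sum_{j\ge0}\big(\omega(j)-\omega(j+1)\big)\,|\{z:\operatorname{dist}(z,A)\le j\}|\\&\ge\sum_{j\ge0}\big(\omega(j)-\omega(j+1)\big)\,v_{s+j}=W_s.\end{aligned}\tag{5}$$

We also need a gap between consecutive footprints. Suppose $s+1\le n/2$. From $\omega(j+1)\le\lambda\omega(j)$ we get

$$W_{s+1}-W_s\ge(1-\lambda)(W_{s+1}-v_s).$$

Moreover $v_s\le(s+1)\binom n{s+1}\le(s+1)(W_{s+1}-v_s)$. As $s+2\le n$, this gives $W_{s+1}\le n(W_{s+1}-v_s)$. With $\eta$ as in Alg. 2, it follows that

$$W_{s+1}\ge(1+2\eta)W_s.\tag{6}$$

**Soundness.** Suppose $p^*\ge\tau=1/W_s$, and condition on the history before a round. A string $x$ gains a point with probability

$$a_x=\tau\sum_{z\text{ owned by }x}\omega(\|z-\bar x\|_1).$$

Let $x$ be the current prefix of $q^*$. Ownership depends only on the first $t$ bits, so the sum is unchanged if $\bar x$ is replaced by $q^*$. By the modal Lipschitz condition, $x$ owns the real sample with probability at least $a_x$.

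Let $D$ be the change in the score of $x$, and put $\xi=\eta/3$. The simulation and the sample are independent, so

$$\mathbb Ee^{\xi D}\le\exp\Big(a_x\big(e^\xi+e^{-\xi(1+\eta)}-2\big)\Big)\le\exp\big(a_x(3\xi^2-\xi\eta)\big)=1.$$

By Ville's maximal inequality for nonnegative supermartingales, the score reaches $b$ with probability at most $e^{-\xi b}=1/(4n)$. Thus $q^*$ survives all $n$ levels with probability at least $3/4$.

**Certification complexity.** Let $\bar S=\{\bar x:x\in S\}$. While $|S|\ge v_{s+1}$, (5) and (6) give

$$\sum_{x\in S}a_x=\tau\sum_z\omega(\operatorname{dist}(z,\bar S))\ge\tau W_{s+1}\ge1+2\eta.$$

Freeze the scores of deleted strings. Each round then raises the sum of all scores at the current level by at least $\eta$ in conditional expectation. This sum never exceeds $2v_{s+1}(b+1)$, so the level takes at most $2v_{s+1}(b+1)/\eta$ rounds in expectation.

Abort a run that exceeds $8nv_{s+1}(b+1)/\eta$ rounds in total. This happens with probability at most $1/4$, so a run evaluates $q^*$ with probability at least $1/2$. Stage $s$ consists of $\lceil\log_2\delta^{-1}\rceil$ independent runs. If $s+1>n/2$, stage $s$ instead evaluates all $2^n\le2v_{s+1}$ points.

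Apply Lemma 1 with $\varepsilon=0$ and $\tau_s=1/W_s$. The first stage with $\tau_s\le p^*$ has $s\le\min\{R+1,n\}$. We have $v_{R+2}\le(n+1)^2v_R$ and $\eta^{-1}=\mathcal O(n(1+1/L))$. Each round takes one sample and $|S|^2\operatorname{poly}(n)$ time. This proves (a).

**Lower bound.** Let $\nu$ be uniform on the shapes centered in a ball of radius $R$. Their footprint is $W_R\le2^h$. Each summit is a ball of radius $k$, so $\operatorname{spr}(\nu)\ge v_R/v_k$. Thm. 1(b) now gives (b).

**Linear functionals.** We hide the mode in Gaussian noise, following the approach of Arias-Castro et al. [2013]. Let $F(q)=\omega((\|q\|_1-R)_+)$, and let $A$ be the ball of radius $R-1$ about the origin. Put

$$\Delta=\frac{1-\lambda}2,\qquad\sigma^2=\frac{\Delta^2}{32(n+5)}.$$

Draw $X$ uniformly from $A$. Let $\xi$ have independent $\mathcal N(0,\sigma^2)$ entries on $A$ and vanish elsewhere, and set

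$$f=F+\xi+\Delta\mathbf 1_{\{X\}}.$$

With probability at least $1-2^{n+1}e^{-(n+5)}>0.98$, every entry of $\xi$ has magnitude at most $\Delta/4$. On this event, $p=f/\sum_qf(q)$ is a valid instance with a single solution:

- We have $f(X)\ge1+3\Delta/4$, and all other values are at most $1+\Delta/4$. Since $\varepsilon\le\Delta/3$ and $\Delta\le1/2$, it follows that $G_\varepsilon=\{X\}$.
- We have $\lambda f(X)\le\lambda+5\Delta/4\le1-\Delta/4$. This gives the modal Lipschitz inequality at all $q$ with $\|q\|_1\le R$.
- For any other $q$, $\|q-X\|_1\ge\|q\|_1-R+1$. Hence $f(X)\,\omega(\|q-X\|_1)\le\lambda f(X)F(q)\le f(q)$.
- We have $0\le f\le f(X)F$, so the min-entropy is at most $\log_2W_R\le h$.

A solver that succeeds with $m$ requests thus identifies $X$ with probability greater than $0.98\cdot\frac23>0.65$. It can be run with $m+1$ linear measurements of $f-F$, the extra one supplying the normalizer. We may assume $m+1\le|A|$, since otherwise (c) is immediate. By Gram–Schmidt, we may also assume that the adaptively chosen measurement vectors $a_i\in\mathbb R^A$ are orthonormal.

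Given the past and $X=x$, the $i$th answer is $\mathcal N(\Delta a_i(x),\sigma^2)$. Let $\mathbb P_x$ be the law of the transcript, and $\mathbb P_\varnothing$ its law when the term $\Delta\mathbf 1_{\{X\}}$ is omitted. The chain rule gives

$$\frac1{|A|}\sum_x\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_x)=\frac{\Delta^2}{2\sigma^2|A|}\,\mathbb E_\varnothing\sum_{i,x}a_i(x)^2=\frac{16(n+5)(m+1)}{|A|}.$$

By the inequalities of Pinsker and Jensen,

$$0.65\le\frac1{|A|}+\sqrt{\frac{8(n+5)(m+1)}{|A|}}.$$

Since $|A|=v_{R-1}\ge2$, this implies (c). $\square$

### Corollary 2.1

The radius $k$ is bounded, and $v_R$ is polynomially bounded exactly when $R$ is bounded. The first claim follows from Thm. 2(a) and (b).

Let $r=n$, and let $J$ be binomial with parameters $n,\theta$. Since $\binom nj\lambda^j=2^{a_0n}\Pr(J=j)$,

$$W_s=2^{a_0n}\,\mathbb E\,2^{L\min\{J,s\}}\le2^{a_0n+Ls}.$$

For $s\le\lfloor\theta n\rfloor$ we have $\Pr(J\ge s)\ge1/2$ [Kaas and Buhrman, 1980], so this bound is tight within a factor of two. Hence $R=\mathcal O(1)$ if and only if $h-a_0n=\mathcal O(1)$.

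For $\theta n\le s\le n/2$, the largest term of $W_s$ is $\binom ns$. Consequently $n^{-1}\log_2W_{\lfloor\rho n\rfloor}$ tends to $a_0+L\rho$ on $[0,\theta]$ and to $H(\rho)$ on $[\theta,1/2]$. The line $a_0+L\rho$ is tangent to $H$ at $\theta$, so this limit is continuous and strictly increasing. For $a<1$, inverting it gives the limit of $R/n$, and $v_R=2^{nH(R/n)+o(n)}$ yields the formula for $E$. For $a=1$ we have $R=n$. Strict concavity of $H$ gives $E(a)<a$ when $a<H(\theta)$. $\square$

### Theorem 3 (Continuous PAC-MAP)

Rescaling preserves the excess min-entropy, so take $L=1$. Let $\Gamma$ be standard Gaussian measure and $Z\sim\Gamma$. We use simple forms of two standard facts, the Gaussian shift inequality and the level-one inequality.

**Lemma 2** (Gaussian sets). *Let $B\subseteq\mathbb R^n$ be measurable, with $\Gamma(B)>0$.*

*(i) If $\Gamma(B)\ge1/4$, then $\Gamma(B+w)\ge e^{-(\|w\|+3)^2/2}$ for every $w$.*

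*(ii) The vector $\zeta=\mathbb E[Z\mid Z\in B]$ satisfies $\|\zeta\|^2\le2\ln(1/\Gamma(B))$.*

*Proof.* We have $\Gamma(B+w)=\mathbb E[\mathbf 1_B(Z)e^{-\langle Z,w\rangle-\|w\|^2/2}]$. The event $\langle Z,w\rangle>\|w\|$ has probability less than $0.16$. The expectation is therefore at least $0.09\,e^{-\|w\|-\|w\|^2/2}$, which implies (i). For (ii), Jensen's inequality gives

$$e^{\|\zeta\|^2}\le\mathbb E[e^{\langle Z,\zeta\rangle}\mid Z\in B]\le e^{\|\zeta\|^2/2}/\Gamma(B).\qquad\square$$

We will show that, under (3), one run of Alg. 3 ends within $\sqrt\varepsilon$ of $q^*$ with probability $e^{-\mathcal O(\Lambda)}$. By (2), such a point is in $G_\varepsilon$. Since $\ln(1+z)\ge\frac12\min\{z,1\}$ for $z\ge0$,

$$g^2/\bar\rho^{\,2}=\min\{g^2/\varepsilon,\ n\}\le2\Lambda.\tag{7}$$

**Initialization.** By (3), $P$ is a mixture with a component $\mathcal N(q^*,I)$ of weight $e^{-g}$. Condition on both samples coming from this component, which has probability $e^{-2g}$. Then $y=q^*+Z_0/\sqrt2$ with $Z_0\sim\Gamma$. By Markov's inequality, $\|y-q^*\|\le\sqrt{2n}$ with probability at least $3/4$.

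The other branch is a gradient step with a Gaussian finite-difference estimate [Nesterov and Spokoiny, 2017]. Define

$$\psi(z):=\ln\frac{e^gp(q^*+z)}{\varphi(z)}\ge0.$$

Then $\mathbb Ee^{\psi(Z)}=e^g$, so $\Pr(\psi(Z)>g+t)\le e^{-t}$ for $t\ge0$. Hence $(\mathbb E\psi(Z)^4)^{1/4}\le g+24^{1/4}\le4g$. Put

$$\xi_i=\frac1{\sqrt2}\Big[\psi\Big(\frac{Z_0+Z_i}{\sqrt2}\Big)-\psi\Big(\frac{Z_0-Z_i}{\sqrt2}\Big)\Big].$$

Both arguments are standard Gaussian. Since $\psi\ge0$, $\xi_i^2$ is at most the average of the two values of $\psi^2$. So $(\mathbb E\xi_i^4)^{1/4}\le4g$ as well. Substituting into step 1,

$$x-q^*=\frac1{\sqrt2}\Big(I-\frac1M\sum_iZ_iZ_i^\top\Big)Z_0+\frac1M\sum_i\xi_iZ_i.$$

The first term has mean squared norm $n(n+1)/(2M)\le1/2$. Given $Z_0$, the summands of the second term are i.i.d., and Bessel's inequality gives $\|\mathbb E[\xi_iZ_i\mid Z_0]\|^2\le\mathbb E[\xi_i^2\mid Z_0]$. Its mean squared norm is therefore at most

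$$\mathbb E\xi_1^2+\frac1M\,\mathbb E\big[\xi_1^2\|Z_1\|^2\big]\le16g^2\Big(1+\frac{n+1}M\Big)\le24g^2,$$

by Cauchy–Schwarz and $\mathbb E\|Z_1\|^4\le(n+1)^2$. Thus $\mathbb E\|x-q^*\|^2\le36g^2$, and $\|x-q^*\|\le12g$ with conditional probability at least $3/4$.

In either branch, step 1 achieves $\|x-q^*\|\le\rho$ with probability at least $\frac34e^{-2g}$.

**Halving the distance.** Let $v=q^*-x$ and suppose $\|v\|\le\rho$. We claim that one iteration brings the distance to at most $\rho/2$ with probability at least $\mu/4$. If $\|v\|\le\rho/2$, skipping the move suffices. Otherwise put $e_v=v/\|v\|$ and suppose the move is attempted.

Since $p$ integrates to one, $\Gamma(K)\ge7/8$. For $u\in K$, (3) gives $e^{-g}\varphi(u-v)\le8\varphi(u)$, and so

$$\langle u,e_v\rangle\le\frac{g+\ln8}{\|v\|}+\frac{\|v\|}2\le\beta.\tag{8}$$

For $w\in\mathbb R^n$, let $K_w=\{z:(w+z)/\sqrt2\in K\}$. Then $\mathbb E\,\Gamma(K_Y)=\Gamma(K)\ge7/8$, so $\Pr(\Gamma(K_Y)<1/2)\le1/4$. Hence the set

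$$A=\{w:\Gamma(K_w)\ge1/2,\ \langle w,e_v\rangle\ge0\}$$

has measure at least $1/4$. By Lemma 2(i), with probability at least $\mu$ we have $Y=w+Te_v$ for some $w\in A$. Fix such a $Y$.

Now $K_Y=K_w-Te_v$, so Lemma 2(i) also gives $\Gamma(K_Y)\ge\mu$. By Lemma 2(ii), the conditional mean $\zeta=\mathbb E[Z\mid Z\in K_Y]$ has norm at most $T+3$.

Imagine drawing without a cutoff. The first $J$ accepted vectors are i.i.d., each with mean squared norm at most $n/\mu$. Thus $\Pr(\|\bar Z-\zeta\|>1)\le n/(\mu J)\le1/4$. The expected number of draws is at most $J/\mu$, so the cutoff is exceeded with probability at most $1/4$. With probability at least $1/2$, then, the move is completed and

$$\|\bar Z\|\le T+4.$$

On the other hand, $\langle Y,e_v\rangle\ge T$. By (8), every accepted vector satisfies $\langle-Z,e_v\rangle\ge T-\sqrt2\beta$, and so does $\bar Z$. The AM–GM inequality gives $\beta\ge4\sqrt g\ge4$. The direction $d=-\bar Z/\|\bar Z\|$ therefore satisfies

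$$1-\langle d,e_v\rangle\le\frac{\sqrt2\beta+4}{T+4}\le\frac18.$$

Since $\rho/2<\|v\|\le\rho$,

$$\big\|v-\tfrac34\rho d\big\|^2=\big(\|v\|-\tfrac34\rho\big)^2+\tfrac32\rho\|v\|\big(1-\langle d,e_v\rangle\big)\le\frac{\rho^2}{16}+\frac{3\rho^2}{16}=\frac{\rho^2}4.$$

The coin, the choice of $Y$ and the estimate succeed together with probability at least $\frac12\cdot\mu\cdot\frac12$. This proves the claim.

**Certification complexity.** An iteration at radius $\rho$ has $\ln(4/\mu)=\mathcal O(g^2/\rho^2+\rho^2)$. The radii form a geometric sequence between $\bar\rho$ and $\min\{12g,\sqrt{2n}\}$. By (7), these quantities sum to $\mathcal O(\Lambda)$. Step 2 thus ends within $\bar\rho$ of $q^*$ with probability $e^{-\mathcal O(\Lambda)}$.

If $\bar\rho=\sqrt\varepsilon$, we are done. Otherwise $n<g^2/\varepsilon$, and the ball used in step 3 contains the ball of radius $\sqrt\varepsilon$ about $q^*$. That step succeeds with probability

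$$\Big(\frac{\sqrt\varepsilon}{2\bar\rho}\Big)^n=\Big(\frac{4g^2}{n\varepsilon}\Big)^{-n/2}=e^{-\mathcal O(\Lambda)}.$$

Step 1 makes $\mathcal O(n^2)$ calls and each iteration makes $\mathcal O(n/\mu^2)$. A run therefore makes $n^2e^{\mathcal O(\Lambda)}$ calls, with $\mathcal O(n)$ operations per call. Repeating it $e^{\mathcal O(\Lambda)}\log\delta^{-1}$ times gives success probability $1-\delta$.

Finally, apply Lemma 1 with $\tau_j=(2\pi)^{-n/2}e^{-j}$ for $j\ge1$, giving Alg. 3 the input $j$ in stage $j$. The first stage with $\tau_j\le p^*$ has $j\le\lceil g\rceil\le2g$. Doubling $g$ multiplies $\Lambda$ by at most four. This proves (a).

**Gradient access.** We replace steps 1 and 2 by applications of the mean shift map $\mathcal M(y)=y+\nabla\ln p(y)$. For the analysis, place the mode at the origin and let

$$\chi(z)=\ln(p(z)/p^*)+\|z\|^2/2.$$

This function is convex, with $\chi(0)=0$ and $\nabla\chi(0)=0$. Hence $0\le\chi(z)\le\|z\|^2/2$. Also $\mathbb Ee^{\chi(Z)}\le e^g$, so $\mathbb E\chi(Z)\le g$.

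Let $y=\sigma Z$ with $0<\sigma\le1/\sqrt2$, and let $z=\mathcal M(y)=\nabla\chi(y)$. The tangent inequality for $\chi$ at $y$, together with $\chi(y)\ge0$, gives

$$\|z\|^2/2\ge\chi(z)\ge\langle z,z-y\rangle,\qquad\chi(Z)\ge(\sigma^{-1}-1)\langle z,y\rangle.$$

The first inequality says that $\|z\|^2\le2\langle z,y\rangle$. Combining it with the second,

$$\mathbb E\|\mathcal M(\sigma Z)\|^2\le\frac{2\sigma g}{1-\sigma}\le7\sigma g.\tag{9}$$

Start from $\mathcal M$ applied to the midpoint of two samples. By (9), this point is within $\rho=\sqrt{10g}$ of the mode with probability at least $e^{-2g}/2$.

Given $\|x\|\le\rho\le\sqrt{10g}$, set $\sigma=\rho^2/(56g)$ and move to $\mathcal M(x+\sigma Z)$. By (9), the set $\{z:\|\mathcal M(\sigma z)\|\le\rho/2\}$ has measure at least $1/2$. By Lemma 2(i), the new point is within $\rho/2$ of the mode with probability at least

$$e^{-(56g/\rho+3)^2/2}=e^{-\mathcal O(g^2/\rho^2)}.$$

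Halve $\rho$ and repeat until $\rho\le\bar\rho$, then apply step 3. By (7), a run succeeds with probability $e^{-\mathcal O(\Lambda)}$. It has $\mathcal O(\Lambda)$ iterations, each making one call. Repetition and Lemma 1 prove (b).

**Lower bound.** Write $q=(u,w)\in\mathbb R^\ell\times\mathbb R^{n-\ell}$. Let $a=4\sqrt\varepsilon$ and $\rho\ge3a$. Define a plateau and a bump by

$$F(q)=\exp\Big(-\tfrac12(\|u\|-\rho)_+^2-\tfrac12\|w\|^2\Big),\qquad b(u)=2\varepsilon\Big(1-\frac{\|u\|^2}{a^2}\Big)_+^2.$$

Let $X$ be a maximal $2a$-separated subset of the ball of radius $\rho-a$ in $\mathbb R^\ell$. Comparing volumes gives

$$|X|\ge\Big(\frac{\rho-a}{2a}\Big)^\ell\ge\Big(\frac\rho{3a}\Big)^\ell.$$

For $x\in X$, let $p_x(q)\propto F(q)e^{b(u-x)}$. The normalizer does not depend on $x$.

The function $\ln p_x$ is continuously differentiable and piecewise twice differentiable. The Hessian of the bump has eigenvalues in $[-1/2,1]$, and that of $\ln F$ has eigenvalues in $[-1,0]$. The bump is supported where $\ln F$ does not depend on $u$. So $\nabla\ln p_x$ is $1$-Lipschitz.

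The cylinders $C_x=\{q:\|u-x\|<a\}$ are disjoint. Since $e^{2\varepsilon}>1/(1-\varepsilon)$, every solution for $p_x$ lies in $C_x$. Outside $C_x$, the density and its gradient do not depend on $x$. All cylinders have the same integral of $F$, so the bump adds probability at most $(e^{2\varepsilon}-1)/|X|\le2/|X|$. With $x$ uniform, the coupling behind (4) bounds the probability of success within $m$ calls by $(3m+1)/|X|$. Hence

$$m\ge(2|X|-3)/9.\tag{10}$$

The excess min-entropy of $p_x$ is at most $\ln I(\rho)$, where

$$I(\rho)=(2\pi)^{-\ell/2}\int_{\mathbb R^\ell}e^{-(\|u\|-\rho)_+^2/2}\,du.$$

We choose $\ell$ and $\rho$ in two ways, each with $I(\rho)\le e^g$.

*First choice.* Take $\ell=1$ and $\rho=e^g$. Then $I(\rho)=1+\rho\sqrt{2/\pi}\le e^g$, and $|X|\ge e^g/9$.

*Second choice.* Take $\ell=\min\{n,\lfloor g^2/(1024\varepsilon)\rfloor\}\ge1$ and $\rho=g/\sqrt\ell\ge8a$. Under the density proportional to the integrand of $I$, integration by parts gives $\mathbb E[\|u\|(\|u\|-\rho)_+]=\ell$. This holds at every radius, so

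$$(\ln I)'(\rho)=\mathbb E(\|u\|-\rho)_+\le\sqrt{\mathbb E(\|u\|-\rho)_+^2}\le\sqrt\ell.$$

As $I(0)=1$, we obtain $I(\rho)\le e^{\rho\sqrt\ell}=e^g$. Here

$$\ln|X|\ge\frac\ell2\ln\frac{g^2}{144\,\ell\varepsilon}.$$

If $\ell=n$, then $g^2/(n\varepsilon)\ge1024$, and this is at least $\frac n8\ln(1+g^2/(n\varepsilon))$. If $\ell<n$, it is $\Omega(g^2/\varepsilon)$, and $g^2/\varepsilon\ge n\ln(1+g^2/(n\varepsilon))$.

The better of the two choices has $\ln|X|=\Omega(\Lambda)$ and $|X|\ge e^{32}/9$. Inequality (10) now proves (c). $\square$
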